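# Minimax estimation of the mixing density in a noisy k-monotone model, uniformly in k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z_i=X_iU_i+\sigma V_i$, $i\le n$, where the $U_i$ are $\beta(1,k)$ variables and $0\le\sigma\le1$. The noise $V_i$ is either zero ($r=0$), or nonnegative with a known density that behaves like $x^{r-1}$ at the origin and satisfies regularity, tail and invertibility conditions. The density of the $X_i$ is estimated under squared $\mathbb L^2$ loss, over a Sobolev-Laguerre ball of index $s>1$. Put $N=n/(1+\sigma k)^r$. For all integers $k>r+s/2$, the minimax risk is of order
$$\big[1+k\big((1+N)^{2/(4k+s+1)}-1\big)\big]^{-s},$$
with constants that do not depend on $n$, $k$ or $\sigma$. When $k$ and $N$ tend to infinity, at any relative speed, we determine the risk up to the factor $1+2^{1-s}$. The rates for the remaining orders $k$ are given for $\sigma=1$. Noisy exponential mixtures are obtained as a limit.

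## 1. Introduction

The data in this paper are
$$Z_i=Y_i+\sigma V_i,\qquad Y_i=X_iU_i,\qquad i=1,\dots,n,\tag{1}$$
where $(X_i)$, $(U_i)$, $(V_i)$ are three independent i.i.d. samples of nonnegative variables. The density $f$ of $X_i$ is to be estimated. The variable $U_i$ has density $k(1-u)^{k-1}$ on $[0,1]$, and $U_i=1$ if $k=0$. The integer $k$, the level $\sigma\in[0,1]$ and the law of $V_i$ are known.

The scale mixtures of $\beta(1,k)$ are the $k$-monotone densities (Williamson (1956)). The order $k$ thus leads from multiplicative censoring ($k=1$, Vardi (1989)) to exponential mixtures ($k\to\infty$, after rescaling).

Model (1) with $\sigma=1$ is studied by Belomestny, Comte and Genon-Catalot (2016a), hereafter BCG. They combine the inversion of the beta factor with the Laguerre deconvolution of Mabon (2017). On a Sobolev-Laguerre ball they obtain the upper bound $n^{-s/(s+2k+2r+1)}$, with a constant depending on $k$. They state nearly matching lower bounds for $V=0$ and $k=0,1$, and leave the other cases open. The noiseless part was published as Belomestny et al. (2016b), followed by a correction (2017). Our comparisons refer to the statements of BCG. For direct observations, Comte and Genon-Catalot (2018) reduced the variance bound from $m/n$ to $\sqrt m/n$, which gives the rate $n^{-2s/(2s+1)}$; see also Comte, Duval and Sacko (2020).

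Without additive noise, Mellin methods are rate optimal for a fixed law of $U$. This is proved by Belomestny and Goldenshluger (2020) for pointwise loss, and by Brenner Miguel, Comte and Johannes (2021) for a weighted loss on Mellin-Sobolev balls. Balabdaoui and Wellner (2005) give pointwise lower bounds for fixed $k$, and discuss $k=\infty$ separately. Rebafka and Roueff (2015) find logarithmic minimax rates for exponential mixtures with a compactly supported mixing density. These bounds do not describe the risk as a joint function of $n$ and $k$.

We give that description. Let $s>1$, let $V$ satisfy Assumption (A) below, and let $N=n/(1+\sigma k)^r$.

* Theorem 5.1 gives the order of the minimax risk for all $n$, all $\sigma\in[0,1]$ and all $k>r+s/2$, with constants free of these three parameters. It also covers the finitely many other $k$ when $\sigma=1$.
* Theorem 4.1 gives the asymptotic risk within the factor $1+2^{1-s}$ whenever $k,N\to\infty$. If also $k/(\log N)^{3/4}\to\infty$, the upper bound is reached without knowledge of the ball.
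* For $\sigma=1$, uniformly consistent estimation is possible if and only if $k^r=o(n)$.
* For $V=0$ and $k\ge n^\gamma$, $\gamma>0$, no deterministic choice of dimension makes the estimator of BCG uniformly consistent, although the minimax risk tends to zero. A second estimator is therefore used for large $k$.

For every fixed $k$, our rates are faster by a power of $n$ than those of BCG. In particular, the lower bounds of their Theorems 3.1 and 4.1 cannot hold as stated. We do not remove the factor $1+2^{1-s}$, and we do not treat adaptation for small $k$.

Section 2 collects the tools and Section 3 studies the two estimators. Section 4 treats $k\to\infty$ and contains the lower bound construction. Section 5 gives the uniform rate. The lemmas and propositions are proved in Section 6.

## 2. About Laguerre spaces, Mellin transforms and the noise

A real $s>1$ and $D>0$ are fixed. The constants $c,C>0$, and those implied by $\asymp$, depend on $s$, $D$, the law of $V$ and auxiliary parameters declared to be fixed. Unless stated otherwise, they do not depend on $n,k,\sigma$ or $f$. We write $\partial$ for differentiation and $\|\cdot\|$ for the $\mathbb L^2$ norm.

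### 2.1. Sobolev-Laguerre balls

Let $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, be the Laguerre basis of $\mathbb L^2(\mathbb R^+)$. Put $a_j(v)=\langle v,\varphi_j\rangle$, $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$ and $|v|_s^2=\sum_jj^sa_j(v)^2$. Let $\mathcal F$ be the set of probability densities on $\mathbb R^+$ with $|f|_s^2\le D$. The minimax risk in model (1) is
$$R(n,k,\sigma)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

Set $\mathcal B=x\partial+\frac12$ and $\mathcal L=\frac12(x-\partial x\partial)$. We use the classical relations $|\varphi_j|\le\sqrt2$, $\mathcal L\varphi_j=(j+\frac12)\varphi_j$ and
$$2\mathcal B\varphi_j=(j+1)\varphi_{j+1}-j\varphi_{j-1},\qquad 2x\varphi_j=(2j+1)\varphi_j-(j+1)\varphi_{j+1}-j\varphi_{j-1}.\tag{2}$$

The Mellin transform is written $v^*(z)=\int_0^\infty x^zv(x)dx$. On a line $z=a+i\xi$, the inversion and Plancherel formulas read
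$$v(x)=\frac1{2\pi}\int x^{-z-1}v^*(z)d\xi,\qquad \int x^{2a+1}v^2(x)dx=\frac1{2\pi}\int|v^*(z)|^2d\xi.\tag{3}$$

**Lemma 2.1.** *For $f\in\mathcal F$, $\|f\|_\infty\le C$ and $\int(1+x^s)f^2\le C$. Moreover,*
$$\limsup_{\Omega\to\infty}\ \Omega^s\sup_{f\in\mathcal F}\frac1{2\pi}\int_{|\xi|>\Omega}|f^*(-\tfrac12+i\xi)|^2d\xi\le D .$$

### 2.2. The beta factor

Put $\kappa=k+1$ and $\bar U=\kappa U$, and define
$$M_k(z)=\kappa^z\prod_{l=1}^k\Big(1+\frac zl\Big)^{-1},\qquad P_k(t)=\prod_{l=1}^k\Big(1+\frac{t^2}{l^2}\Big).$$
Then $M_k(z)=\mathbb E\bar U^z$ for $\mathrm{Re}\,z>-1$.

**Lemma 2.2.** *For $t,d,\epsilon\ge0$,*
$$P_k(t+d)\le e^{\pi d}P_k(t),\qquad P_k((1+\epsilon)t)\ge(1+\epsilon)^{k\wedge\lfloor t\rfloor}P_k(t).\tag{4}$$
*For a fixed real $a$,*
$$c\,(1+k\wedge|\xi|)^{-2|a|}\le P_k(\xi)\,|M_k(a+i\xi)|^2\le C(1+k\wedge|\xi|)^{2|a|},\tag{5}$$
*where the second inequality requires that $a$ is not a negative integer.*

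### 2.3. The additive noise

The following is assumed throughout.

**Assumption (A).** Either $V=0$, and we set $r=0$, or $V$ has a density $f_V$ on $\mathbb R^+$ such that, for an integer $r\ge1$:

1. $f_V\in C^{r-1}[0,\infty)$, $f_V^{(r-1)}$ is absolutely continuous, $f_V^{(j)}(0)=0$ for $j\le r-2$, and $B_r=f_V^{(r-1)}(0)\ne0$;
2. $\mathbb Ee^{-pV}\ne0$ for $\mathrm{Re}\,p\ge0$;
3. $\int(1+x)^s|f_V^{(j)}(x)|dx<\infty$ for $0\le j\le r$.

These are the conditions of BCG, with a tail weight added in the third. Gamma laws of integer shape $r$ satisfy them. They imply
$$\mathbb P(V\le x)\asymp(1\wedge x)^r,\qquad x>0.\tag{6}$$

Consider the convolution algebra of measures $\alpha\delta_0+v(x)dx$ on $\mathbb R^+$ with $\int(1+x)^s|v|<\infty$. By Gelfand's weighted form of the Paley-Wiener theorem, an element is invertible if $\alpha\neq0$ and its Laplace transform has no zero in $\mathrm{Re}\,p\ge0$ (Gripenberg, Londen and Staffans (1990), Chapters 2 and 4).

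Extend $f_V$ by zero. The distributions $\nu=\partial^rf_V$ and $(1+\partial)^rf_V$ belong to this algebra, with $\alpha=B_r$. The second has Laplace transform $(1+p)^r\mathbb Ee^{-pV}$, so it has an inverse $\mu$, and $f_V*\mu$ is the Gamma$(r,1)$ density. For $r=0$, take $\mu=\nu=\delta_0$.

For $\tau\ge0$ and $v$ bounded together with its first $r$ derivatives, define
$$\mathcal N_\tau v(z)=\int[(1-\tau\partial)^rv](z+\tau w)\,\mu(dw).$$
After $r$ integrations by parts,
$$\mathbb E\,\mathcal N_\tau v(y+\tau V)=v(y).\tag{7}$$
A similar splitting into a differential operator and an integrable kernel is used by Abramovich, Pensky and Rozenholc (2013).

### 2.4. The critical frequency

Define $N$ and $T>0$ by
$$N=\frac n{(1+\sigma k)^r},\qquad T^{(s+1)/2}P_k(T)=N.\tag{8}$$
Let $\Theta(x)=\log(1+x^2)+2x\arctan(1/x)$. This is an increasing bijection of $(0,\infty)$.

**Lemma 2.3.** *Let $k,N\to\infty$. Then $T\to\infty$, and*
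$$T\sim\begin{cases}e^{-1}k\,N^{2/(4k+s+1)}&\text{if }(\log N)/k\to\infty,\\ k\,\Theta^{-1}(\gamma)&\text{if }(\log N)/k\to\gamma\in(0,\infty),\\ \pi^{-1}\log N&\text{if }(\log N)/k\to0.\end{cases}$$

## 3. Two estimators of f based on the $Z_i$

### 3.1. Projection estimator and upper risk bound

Let
$$\mathcal D_kv=\frac{(y^kv)^{(k)}}{k!}=\prod_{l=1}^k\Big(1+\frac{y\partial}l\Big)v .$$
Taylor's formula for $y^kv$ gives $\mathbb E\,\mathcal D_kv(xU)=v(x)$. By (7), the estimator
$$\hat f_m=\sum_{j<m}\hat a_j\varphi_j,\qquad \hat a_j=\frac1n\sum_{i=1}^n\mathcal N_\sigma\mathcal D_k\varphi_j(Z_i),$$
has unbiased coefficients. For $\sigma=1$ it is the estimator of BCG, because $\mathcal N_1$ is the inverse of $v\mapsto\mathbb Ev(\cdot+V)$ on $S_{m+k}$.

**Proposition 3.1.** *For $m\ge2$, $k\ge0$, $\sigma\in[0,1]$ and $f\in\mathcal F$,*
$$\mathbb E\|\hat f_m-f\|^2\le Dm^{-s}+C\frac{\Delta_k(m)}n,\qquad \Delta_k(m)=\begin{cases}m^{k+r+1/2}&\text{if }k<r+s/2,\\ m^{k+r+1/2}\sqrt{\log m}&\text{if }k=r+s/2,\\ (m+k)^{(1-s)/2}P_k(m+k)&\text{if }k>r+s/2.\end{cases}$$

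The shift from $m$ to $m+k$ is harmless when $k=o(m)$. For very large $k$, the estimator itself fails.

**Proposition 3.2.** *Let $V=0$ and $k\ge n^\gamma$ for some $\gamma>0$. There is an $f\in\mathcal F$ such that $\liminf_{n}\inf_m\mathbb E\|\hat f_m-f\|^2>0$.*

### 3.2. Kernel estimator and upper risk bound

We use a Mellin kernel of the type introduced by Belomestny and Goldenshluger (2020), composed with $\mathcal N$. For $\Omega\ge2$, set
$$\Pi_\Omega(\xi)=\int_{-\Omega}^\Omega\frac{e^{-(\xi-w)^2/2}}{\sqrt{2\pi}}dw,\qquad \Lambda(y)=\frac1{2\pi}\int\frac{y^{-1/2+i\xi}\,\Pi_\Omega(\xi)}{M_k(-\frac12+i\xi)}d\xi .$$
With $\Lambda_x(y)=x^{-1}\Lambda(y/x)$ and $x_0=\exp(-\log^2\Omega)$, the estimator is
$$\check f_\Omega(x)=\mathbf 1_{x\ge x_0}\,\frac1n\sum_{i=1}^n\mathcal N_{\kappa\sigma}\Lambda_x(\kappa Z_i).$$

**Proposition 3.3.** *As $\Omega\to\infty$, uniformly in $n,k,\sigma$ and $f\in\mathcal F$,*
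$$\mathbb E\|\check f_\Omega-f\|^2\le(D+o(1))\,\Omega^{-s}+\exp(C\log^2\Omega)\frac{P_k(\Omega)}N .$$

## 4. The minimax risk when the order grows

**Theorem 4.1.** *Let $s>1$, $D>0$ and assume (A). Along any sequence of triples $(n,k,\sigma)$ with $\sigma\in[0,1]$, $k\to\infty$ and $N\to\infty$,*
$$\frac D{1+2^{1-s}}\le\liminf T^sR(n,k,\sigma)\le\limsup T^sR(n,k,\sigma)\le D .$$
*If also $k/(\log N)^{3/4}\to\infty$, the upper bound is reached by $\check f_\Omega$, where*
$$P_k(\Omega)\exp(\log^3\Omega)=N.\tag{9}$$
*This estimator depends neither on $s$ nor on $D$.*

### 4.1. Upper bound

The bias dominates, as in supersmooth deconvolution (Butucea and Tsybakov (2008)). Fix $\epsilon>0$. By passing to subsequences, it suffices to treat the two cases below, since $k>\sqrt T$ implies $\log^3T=o(k)$.

*Case $k\le\sqrt T$.* Use $\hat f_m$ with $m+k=\lfloor T/(1+\epsilon)\rfloor$, so that $m\sim T/(1+\epsilon)$. By (4), (8) and $n\ge N$,
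$$\Delta_k(m)/n\le C(1+\epsilon)^{-k}T^{-s}=o(T^{-s}).$$
Apply Proposition 3.1 and let $\epsilon\to0$.

*Case $\log^3T=o(k)$.* Let $\Omega$ solve (9). It tends to infinity because $P_k(\Omega)\le e^{\pi\Omega}$. Comparing (8) and (9) shows that $\Omega\le T$ eventually. By (4), eventually,
$$P_k\big(T/(1+\epsilon)\big)e^{\log^3T}\le N(1+\epsilon)^{-(k\wedge\lfloor T/(1+\epsilon)\rfloor)}e^{\log^3T}<N.$$
Hence $\Omega\sim T$. The second term in Proposition 3.3 equals $\exp(C\log^2\Omega-\log^3\Omega)=o(\Omega^{-s})$, and the bound follows.

Suppose now that $k/(\log N)^{3/4}\to\infty$. When $k\le\sqrt T$, we have $N\ge(T/k)^{2k}\ge T^k$, so $\log^3T\le(\log N/k)^3=o(k)$. The second case then applies to the whole sequence, which proves the last assertion.

### 4.2. Lower bound

We use a form of Assouad's lemma (see Tsybakov (2009)) that needs no orthogonality.

**Lemma 4.1.** *Let $(v_\alpha)$ be a countable family with $\sum|v_\alpha|\in\mathbb L^2$, such that $f_\theta=f_0+\sum\theta_\alpha v_\alpha\in\mathcal F$ for all signs $\theta_\alpha=\pm1$. Suppose that the $\chi^2$ divergence between the laws of $Z_1$ is at most $\varepsilon^2/n$ whenever one sign is changed. Then*
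$$R(n,k,\sigma)\ge\sum_\alpha\|v_\alpha\|^2-\varepsilon\Big\|\sum_\alpha|v_\alpha|\Big\|^2 .$$

The alternatives oscillate in the variable $\log x$. Their Mellin transforms have Gaussian decay outside a narrow band. This decay beats the growth of $P_k$ for all $k$ at once.

Write $v^{[A]}(x)=v(x/A)$. The function
$$\rho(x)=\sum_{l\ge0}2^{-ls}e^{-x/2^l},\qquad x\ge0,$$
is decreasing, and $\rho(x)\asymp(1+x)^{-s}$. Fix $\eta\in(0,1]$, and put $G(u)=e^{-u^2/(2\eta^2)}$ and $g(x)=G(\log x)$. Note that $\sqrt g\le C\rho$.

Fix also $\psi=\mathbf 1_{[0,1]}*\psi_0$, where $\psi_0$ is a Schwartz probability density whose Fourier transform vanishes outside $[-b,b]$, $b\ge1$. Then $\psi\ge0$ and $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. By concentrating $\psi_0$, one can make $\|\psi\|$ arbitrarily close to 1.

For $\lambda\ge1$, $t\ge2b\lambda$ and $j\in\mathbb Z$, define
$$F_j(u)=G(u)\,\psi(\lambda u-j)\cos\big(tu-(r+1)\pi/2\big),$$
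$$\ell_j(x)=t^{-1}[(\partial+r+1)F_j](\log x),\qquad h_j=t^{-r}(x^r\ell_j)^{(r)} .$$
For a sequence of signs $\theta$, put $h_\theta=\sum_j\theta_jh_j$.

**Lemma 4.2.**

(i) *We have $\int h_j=0$ and $\sum_j|h_j|\le g+C(\lambda/t)\sqrt g$. As $\lambda\to\infty$ and $t/\lambda\to\infty$,*
$$\sum_j\|h_j\|^2\to\tfrac12\|\psi\|^2\|g\|^2 .$$

(ii) *Let $\mathcal A\subset[1,m]$ be a set whose successive elements have ratios at least 2. For $A\in\mathcal A$, let $w_A=h_\theta^{[A]}$, built with $t=\sqrt{mA}$ and any admissible $\lambda$ and $\theta$. For nonnegative $\beta_A$ and $\delta_A$,*
$$\Big|\sum\beta_A\rho^{[A]}\Big|_s^2\le C\sum\beta_A^2A^{s+1},\qquad m^{-s}\Big|\sum\delta_Aw_A\Big|_s^2+\Big\|\sum\delta_A\sqrt{g^{[A]}}\Big\|^2\le C\sum\delta_A^2A .$$

(iii) *Given $\epsilon>0$, if $\eta$ is small enough, then as $\lambda\to\infty$ and $t/\lambda\to\infty$,*
$$\limsup\ \sup_\theta\ t^{-s-1}\big|(g+h_\theta)^{[t]}\big|_s^2<\big(2^{-s}+\tfrac12+\epsilon\big)\|g\|^2 .$$

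The next lemma carries the dependence on $k$ and $\sigma$.

**Lemma 4.3.** *Let $f_1,f_2$ be densities with $f_1\ge\beta\rho^{[A]}$ and $f_2-f_1=\pm2\delta h_j^{[A]}$, where $\beta>0$. Put $K=2+k\wedge t$ and $\vartheta=\kappa\sigma/A$. The $\chi^2$ divergence of the law of $Z_1$ under $f_2$ from its law under $f_1$ is at most*
$$\frac{A\delta^2}{\beta}\,\frac{CK^C}{P_k(t-b\lambda)}\,\min\Big\{\frac1\lambda,\ \frac{(1+\vartheta)^{r+s}}{\lambda(\vartheta t)^{2r}},\ \frac1{(\vartheta t)^r}\Big\}.\tag{10}$$
*The last two entries are omitted if $r=0$ or $\sigma=0$.*

**End of the proof of Theorem 4.1.** Fix $\epsilon\in(0,1)$. Choose $\psi$ with $\|\psi\|^2\ge1-\epsilon$, and $\eta$ as in Lemma 4.2(iii). Put
$$A=t=(1+2\epsilon)T,\qquad\lambda=\frac t{\sqrt K},\qquad\delta^2=\frac D{(2^{-s}+\frac12+\epsilon)\|g\|^2\,t^{s+1}} .$$
Then $K$, $\lambda$ and $t/\lambda$ tend to infinity. For a small fixed $\epsilon'>0$, let
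$$f_\theta=\alpha e^{-x}+\delta\,(g+\epsilon'\rho+h_\theta)^{[t]},\qquad\alpha=1-\delta t\int(g+\epsilon'\rho).$$

*The alternatives belong to $\mathcal F$.* They integrate to one, and $\alpha\to1$ because $s>1$. By Lemma 4.2(i), eventually $f_\theta\ge\beta\rho^{[t]}$ with $\beta=\delta\epsilon'/2$. Since $|e^{-x}|_s=0$, parts (ii) and (iii) give $|f_\theta|_s^2\le D$ eventually, if $\epsilon'$ is small enough.

*Neighbours are indistinguishable.* We claim that the minimum in (10) is at most
$$\frac{CK^C}{T(1+\sigma k)^r}.$$
If $r=0$, or $k\le t$, or $\sigma k\le1$, then $(1+\sigma k)^r\le K^r$, and the first entry suffices. Otherwise $T\le K$ and $\vartheta t=\kappa\sigma\ge(1+\sigma k)/2$, and the third entry suffices.

Next, $A\delta^2/\beta\le CT^{(1-s)/2}$, and eventually $t-b\lambda\ge(1+\epsilon)T$. By (8) and (4),
$$n\chi^2\le\frac{CK^CN}{T^{(s+1)/2}P_k((1+\epsilon)T)}\le CK^C(1+\epsilon)^{-(k\wedge\lfloor T\rfloor)}\longrightarrow0 .$$

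Lemmas 4.1 and 4.2(i) now give
$$R(n,k,\sigma)\ge\delta^2t\big(\tfrac12\|\psi\|^2\|g\|^2-o(1)\big)\ge\frac{D\,(1-\epsilon-o(1))}{(1+2^{1-s}+2\epsilon)(1+2\epsilon)^s\,T^s}.$$
Let $\epsilon\to0$. ∎

**Remark 4.1.** The term $2^{1-s}$ is the cost, in the norm $|\cdot|_s$, of the envelope $g$ that keeps the alternatives nonnegative. We do not claim that either constant in Theorem 4.1 is the exact one.

## 5. The minimax rate for all orders

### 5.1. A rate that is uniform in k

**Theorem 5.1.** *Let $s>1$, $D>0$ and assume (A). The constants below depend only on $s$, $D$ and the law of $V$.*

(i) *For all $n\ge1$, all $\sigma\in[0,1]$ and all integers $k>r+s/2$,*
$$R(n,k,\sigma)\asymp\Big[1+k\big((1+N)^{2/(4k+s+1)}-1\big)\Big]^{-s},\qquad N=\frac n{(1+\sigma k)^r}.\tag{11}$$

(ii) *For all $n\ge2$ and all integers $0\le k\le r+s/2$,*
$$R(n,k,1)\asymp\begin{cases}n^{-2s/(2s+2k+2r+1)}&\text{if }k<r+s/2,\\ \big(\sqrt{\log n}/n\big)^{2s/(2s+2k+2r+1)}&\text{if }k=r+s/2.\end{cases}$$

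**Proof.** *Step 1: fixed $k$.* In this step the constants may depend on $k$. Let $m\ge2$ be the least integer with $m^s\Delta_k(m)\ge n$. In each case the announced rate is of order $m^{-s}$, and Proposition 3.1 gives the upper bound.

Since $R$ is nonincreasing in $n$, it suffices to prove the lower bound for large $n$. Take
$$\mathcal A=\{1\},\qquad\mathcal A=\{2^l:1\le2^l\le m\},\qquad\mathcal A=\{m\},$$
according as $k$ is less than, equal to or greater than $r+s/2$. Let $J$ be the cardinality of $\mathcal A$.

Take $\eta=1$ and any $\psi$. At scale $A$, use $t=\sqrt{mA}$ and $\lambda=t/L$. By Lemma 4.2(i), the constant $L$ can be fixed so that $\sum_j\|h_j\|^2\ge c$ for large $m$. With a separate sequence of signs at each scale, set
$$f_\theta=\alpha e^{-x}+\sum_{A\in\mathcal A}\big(\beta_A\rho^{[A]}+\delta_Aw_A\big),\qquad\beta_A=\frac{c_1}{\sqrt J}A^{-(s+1)/2},\qquad\delta_A=c_2\beta_A\Big(\frac Am\Big)^{s/2},$$
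where $\alpha$ makes the integral equal to one.

We have $\sum\beta_AA\le Cc_1$ and $\delta_A^2A=c_1^2c_2^2m^{-s}/J$. Fix $c_1$ small. By Lemma 4.2, for all small $c_2$, we get $\alpha\ge0$, $f_\theta\in\mathcal F$ and $f_\theta\ge\frac12\beta_A\rho^{[A]}$ for each $A$.

In (10), use the first entry if $r=0$ or $k>r+s/2$. Otherwise $\sigma=1$, and we use the second. A change of sign at scale $A$ gives
$$\chi^2\le C\frac{A\delta_A^2}{\beta_A}(mA)^{-k-1/2}\Big(\frac Am\Big)^r\le\frac{Cc_2^2\,A^{r+s/2-k}}{\sqrt J\,m^{s+k+r+1/2}}\le\frac{Cc_2^2}{m^s\Delta_k(m)}\le\frac{Cc_2^2}n .$$
Lemmas 4.1 and 4.2 yield $R\ge(c-Cc_2)\sum\delta_A^2A$. For small fixed $c_2$, this is of order $m^{-s}$. Part (ii), which concerns finitely many $k$, is proved.

*Step 2: uniformity.* Let $k,N\to\infty$ with $(\log N)/k\to\gamma\in[0,\infty]$. By Lemma 2.3, the ratio of $T$ to the bracket in (11) tends to
$$\frac2\pi,\qquad\frac{\Theta^{-1}(\gamma)}{e^{\gamma/2}-1}\qquad\text{or}\qquad\frac1e,$$
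according as $\gamma=0$, $0<\gamma<\infty$ or $\gamma=\infty$. By Theorem 4.1 and extraction of subsequences, the ratio of the two sides of (11) cannot tend to $0$ or $\infty$ along a sequence with $k,N\to\infty$. So there are $k_1,N_1$ such that (11) holds uniformly for $k\ge k_1$ and $N\ge N_1$.

If $k\ge k_1$ and $N<N_1$, the right side of (11) is of order one. The zero estimator gives $R\le C$. Increasing $n$ until $N\in[N_1,N_1+1]$ can only decrease $R$, so $R\ge c$.

The finitely many $k<k_1$ are covered by Step 1, where the bounds for part (i) are uniform in $\sigma$. ∎

### 5.2. Consistency and exponential mixtures

The bracket in (11) is at least $c\log(1+N)$, and it is bounded when $N$ is bounded. This gives the first corollary.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, for any sequence of integers $k_n\geq 1$, $R(n,k_n,1)\to0$ if and only if $k_n^r=o(n)$.*

**Corollary 5.2.** *Under the same assumptions, observe $X_iE_i+\tau V_i$, $i\le n$, where the $E_i$ are independent standard exponential variables and $\tau\ge0$. Put $N=n/(1+\tau)^r$. The minimax risk $R_\infty$ over $\mathcal F$ is of order $(\log(2+N))^{-s}$, uniformly in $n$ and $\tau$. As $N\to\infty$,*
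$$\frac{D+o(1)}{1+2^{1-s}}\Big(\frac\pi{\log N}\Big)^s\le R_\infty\le(D+o(1))\Big(\frac\pi{\log N}\Big)^s .$$

**Proof.** Fix $n$ and $\tau$, take $\sigma=\tau/\kappa$ and let $k\to\infty$. Then $\kappa Z=X\bar U+\tau V$, and $\bar U$ converges to $E$ in total variation. Estimators may be projected on an $\mathbb L^2$ ball containing $\mathcal F$, which makes the loss bounded. Hence $R(n,k,\tau/\kappa)\to R_\infty$.

The first claim is the limit of (11). For the second, apply Theorem 4.1 and the last case of Lemma 2.3, with $k$ growing sufficiently fast. ∎

## 6. Proofs

### 6.1. Proofs of the lemmas of Section 2

**Proof of Lemma 2.1.** Since $|a_0(f)|\le\sqrt2$ and $s>1$, we have $\|f\|_\infty\le\sqrt2\sum|a_j(f)|\le C$.

Fix an integer $q>s/2$. By (2), $\mathcal B^q$ is an average of $2^q$ signed weighted shifts, each with weight at most $(j+q)^q$ on $\varphi_j$. Multiplication by $x^q$ is treated in the same way. For finite Laguerre sums $v$, this gives
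$$\|\mathcal B^qv\|^2\le\sum(j+q)^{2q}a_j(v)^2,\qquad\|x^qv\|^2\le4^q\sum(j+q)^{2q}a_j(v)^2 .$$
On the line $\mathrm{Re}\,z=-\frac12$, $\mathcal B$ acts as multiplication by $-i\xi$.

The Stein-Weiss theorem states that an operator of norm at most one between two pairs of weighted $\mathbb L^2$ spaces has norm at most one for the geometrically interpolated weights (Bergh and Löfström (1976), Section 5.4). Interpolating with the unweighted isometries gives, for all $v$ with $|v|_s<\infty$,
$$\frac1{2\pi}\int|\xi|^s|v^*(-\tfrac12+i\xi)|^2d\xi\le\sum(j+q)^sa_j(v)^2,\qquad\int x^sv^2\le2^s\sum(j+q)^sa_j(v)^2 .$$
The second inequality proves the weighted bound.

For the last claim, split $f$ into its projection on $S_m$, with $m$ fixed, and the remainder. The tail integral of the projection is $O(\Omega^{-2q})=o(\Omega^{-s})$, uniformly on $\mathcal F$. That of the remainder is at most $(1+q/m)^sD\Omega^{-s}$. Use the triangle inequality, then let $\Omega\to\infty$ and $m\to\infty$. ∎

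**Proof of Lemma 2.2.** For $t>0$,
$$(\log P_k)'(t)=\sum_{l\le k}\frac{2t}{l^2+t^2}\le\pi.$$
Replacing $t$ by $(1+\epsilon)t$ multiplies each factor with $l\le t$ by at least $(1+(1+\epsilon)^2)/2\ge1+\epsilon$. This proves (4).

Next,
$$\frac1{P_k(\xi)|M_k(a+i\xi)|^2}=\kappa^{-2a}\prod_{l\le k}\frac{(l+a)^2+\xi^2}{l^2+\xi^2}.$$
The $l$-th factor lies between $1$ and $(1+a/l)^2$, which controls the factors with $l\le4|a|$. For the others, the logarithm is $2al/(l^2+\xi^2)+O(l^{-2})$. Finally, $\log\kappa=\sum_{l\le k}1/l+O(1)$, and
$$0\le\sum_{l\le k}\Big(\frac1l-\frac l{l^2+\xi^2}\Big)\le\log(1+k\wedge|\xi|)+C .$$
This gives (5). ∎

**Proof of Lemma 2.3.** The bound $N\le T^{(s+1)/2}e^{\pi T}$ shows that $T\to\infty$. Since $\int_0^k\log(1+T^2/u^2)du=k\Theta(T/k)$, comparison of the sum with the integral gives
$$\log N=k\Theta(T/k)+O(\log T).$$

Take a subsequence with $T/k\to x\in[0,\infty]$. If $x=0$, then $\log N\sim\pi T$, because $\Theta(y)\sim\pi y$ at zero. If $0<x<\infty$, then $(\log N)/k\to\Theta(x)$. If $x=\infty$, Stirling's formula gives
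$$N=\frac{T^{2k+(s+1)/2}}{k!^2}\prod_{l\le k}\Big(1+\frac{l^2}{T^2}\Big)=\Big(\frac{eT}k\Big)^{2k+(s+1)/2}e^{o(k)},$$
so $(\log N)/k\to\infty$. The limit of $(\log N)/k$ therefore determines $x$, and the three equivalents follow. ∎

### 6.2. Proof of Proposition 3.1

The squared bias is at most $Dm^{-s}$. Let $W$ be independent of the data, with law proportional to $|\mu|$, and put $Z'=Z_1+\sigma W$. By the Cauchy-Schwarz inequality, the integrated variance is at most $Cn^{-1}\mathbb E\Sigma_{k,m}(Z')$, where
$$\Sigma_{k,m}(y)=\sum_{j<m}\big[(1-\sigma\partial)^r\mathcal D_k\varphi_j(y)\big]^2=\sup_{v\in S_m,\ \|v\|=1}\big[(1-\sigma\partial)^r\mathcal D_kv(y)\big]^2 .$$

*Step 1: pointwise bounds.* Let $a\ge0$ be an integer. The operator $v\mapsto yv-y^{-a}(y^{a+1}v')'$ is symmetric on $S_m$ for the weight $y^a$. It is triangular in the basis $(y^je^{-y})$, with diagonal entries $2j+a+1$. Thus
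$$\int y^{a+1}(v'^2+v^2)\le(2m+a-1)\int y^av^2,\qquad v\in S_m.\tag{12}$$
As $S_m$ is stable under $\partial$, iteration gives $\int y^a(v^{(p)})^2\le C_am^a\|v\|^2$ for $p\le a$. Therefore
$$v^{(p)}(y)^2\le2\int_y^\infty|v^{(p)}v^{(p+1)}|\le C_a(m/y)^{a+1/2}\|v\|^2,\qquad p\le a.\tag{13}$$

Fix an integer $k_0\ge r+s/2+1$, and let $k'=k\wedge k_0$. By the Leibniz formula, $(1-\sigma\partial)^r\mathcal D_{k'}v$ is a combination, with bounded coefficients, of the terms $\sigma^ly^pv^{(p+l)}$, $p\le k'$, $l\le r$. Use (13) with $a=p+l$ if $y\le m$, and with $a=2k'+r$ if $y>m$. This gives
$$\Sigma_{k',m}(y)\le Cm^{k'+r+1/2}\times\begin{cases}y^{-1/2}(1+\sigma/y)^r&\text{if }y\le1,\\ (y\wedge m)^{k'-r-1/2}&\text{if }y>1.\end{cases}\tag{14}$$

*Step 2: integration.* We have $\mathbb EX^{-3/4}\le C$ by Lemma 2.1, and $\mathbb EU^{-3/4}\le C\kappa^{3/4}$. With (6), this gives
$$\mathbb P(Z'\le y)\le\mathbb P(Y\le y)\,\mathbb P(\sigma V\le y)\le C(\kappa y)^{3/4}(1+\sigma/y)^{-r}.$$

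For the right tail, let $e_l^2=\int_{2^l}^{2^{l+1}}x^sf^2$, so that $\sum e_l^2\le C$. The variables $V$ and $W$ have moments of order $s$. Hence, for $j\ge0$,
$$q_j:=2^{j(s-1)/2}\,\mathbb P(Z'>2^j)\le C\sum_{l\ge j-1}2^{(j-l)(s-1)/2}e_l+C2^{-j(s+1)/2}.$$
Young's inequality gives $\sum q_j^2\le C$.

Sum (14) over dyadic intervals, and use the Cauchy-Schwarz inequality on those in $(1,\infty)$. We obtain
$$\mathbb E\Sigma_{k',m}(Z')\le Cm^{k'+r+1/2}\Big[\kappa^{3/4}+\Big(\sum_{1\le2^j\le m}2^{j(2k'-2r-s)}\Big)^{1/2}\Big].\tag{15}$$
This proves the proposition for $k\le k_0$.

*Step 3: $k>k_0$.* Put $m'=m+k$. For $w\in S_{m'}$, (2) gives $\langle\mathcal Bw,w\rangle=0$ and $\|\mathcal Bw\|\le m'\|w\|$. Hence
$$\|(1+y\partial/l)w\|^2=l^{-2}\big[(l-\tfrac12)^2\|w\|^2+\|\mathcal Bw\|^2\big]\le(1+m'^2/l^2)\|w\|^2 .$$
Each factor of $\mathcal D_k$ raises the degree by at most one. Applying this bound for $l=k_0+1,\dots,k$ gives
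$$\Sigma_{k,m}\le\frac{P_k(m')}{P_{k_0}(m')}\,\Sigma_{k_0,m'} .$$
Since $\kappa\le m'$ and $k_0-r-s/2\ge1$, (15) gives $\mathbb E\Sigma_{k_0,m'}(Z')\le Cm'^{\,2k_0+(1-s)/2}$. We conclude with $P_{k_0}(m')\ge cm'^{\,2k_0}$. ∎

### 6.3. Proof of Proposition 3.2

Let $\mathcal Mv(y)=\mathbb E[\bar U^{-1}v(y/\bar U)]$, so that $X\bar U$ has density $\mathcal Mf$. Since $\inf_k\mathbb P(\frac12\le\bar U\le2)>0$,
$$\mathcal M\rho\ge c\rho.\tag{16}$$
By Lemma 4.2(ii), $\mathcal F$ contains a density $f=\alpha e^{-x}+\delta\rho$ with $\alpha,\delta>0$. Under $f$, the density of $Y$ is $\kappa\mathcal Mf(\kappa y)\ge ck^{1-s}(1+y)^{-s}$.

Fix $j$ with $\gamma(j+\frac12-2s)>1$. Let $v=y^je^{-y}$ and $w=\mathcal D_kv\in S_{j+k+1}$. The Fourier transform of $w$ has modulus
$$\frac{(k+j)!}{k!}\,\frac{|\xi|^k}{(1+\xi^2)^{(k+j+1)/2}} .$$
Integrating its square over $[\sqrt k,2\sqrt k]$ gives $\|w\|^2\ge ck^{j-1/2}$.

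By (12), $\int yw^2\le Ck\|w\|^2$. Jensen's inequality then gives $\int(1+y)^{-s}w^2\ge ck^{-s}\|w\|^2$. Thus $\mathbb Ew(Y)^2\ge ck^{j+1/2-2s}$, whereas $\mathbb Ew(Y)=\langle f,v\rangle$ is fixed. Uniformly in $m>j$,
$$\mathbb E\|\hat f_m-f\|^2\ge\frac{\mathrm{Var}\langle\hat f_m,v\rangle}{\|v\|^2}=\frac{\mathrm{Var}\,w(Y)}{n\|v\|^2}\longrightarrow\infty .$$

For $m\le j$, the risk is at least the squared distance from $f$ to $S_j$. This distance is positive, because $f$ has a polynomial tail. ∎

### 6.4. Proof of Proposition 3.3

*The kernel.* The functions $\Pi_\Omega$ and $1/M_k$ are entire. For real $\xi$ and $y$,
$$|\Pi_\Omega(\xi+iy)|\le e^{y^2/2}e^{-(|\xi|-\Omega)_+^2/2}.$$
The line of integration in $\Lambda$ can therefore be moved to any $\mathrm{Re}\,z=a$. By (4) and (5), $|\Lambda^{(l)}(y)|\le C\Omega^CP_k(\Omega)^{1/2}y^{a-l}$ for fixed $a$ and $l$. Taking $a=l$ and $a=l-r-1$ gives
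$$|\Lambda^{(l)}(y)|\le C\Omega^CP_k(\Omega)^{1/2}(1+y)^{-r-1},\qquad l\le r.\tag{17}$$

*Variance.* Put $\tau=\kappa\sigma$. By (17),
$$|\mathcal N_\tau\Lambda_x(z)|^2\le C\Omega^CP_k(\Omega)\,x^{-2}(1+\tau/x)^{2r}(1+z/x)^{-2r-2}.$$
Now $\kappa Z\ge\tau V$, and (6) gives $\mathbb E(1+\tau V/x)^{-2r-2}\le C(1+\tau/x)^{-r}$. This halves the exponent $2r$. The integrated variance is at most
$$\frac{C\Omega^CP_k(\Omega)}n\int_{x_0}^\infty\frac{(1+\tau/x)^r}{x^2}dx\le\frac{C\Omega^CP_k(\Omega)(1+\tau)^r}{n\,x_0^{r+1}} .$$
As $1+\tau\le2(1+\sigma k)$, this has the announced form.

*Bias.* By (7) and Fubini's theorem, for $x\ge x_0$,
$$\mathbb E\check f_\Omega(x)=\mathbb E\Lambda_x(X\bar U)=\frac1{2\pi}\int x^{-1/2-i\xi}\,\Pi_\Omega(\xi)f^*(-\tfrac12+i\xi)d\xi .$$
By (3), the squared bias is at most
$$x_0\|f\|_\infty^2+\frac1{2\pi}\int(1-\Pi_\Omega(\xi))^2|f^*(-\tfrac12+i\xi)|^2d\xi .$$
The first term is $o(\Omega^{-s})$. In the second, $0\le1-\Pi_\Omega\le1$, and $1-\Pi_\Omega(\xi)\le2e^{-\epsilon^2\Omega^2/2}$ for $|\xi|\le(1-\epsilon)\Omega$. Apply Lemma 2.1 and let $\epsilon\to0$. ∎

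### 6.5. Proofs of the lemmas of Section 4.2

**Proof of Lemma 4.1.** Take independent uniform signs as a prior, and let $\hat\theta_\alpha$ be their posterior means. The Bayes risk is
$$\sum\|v_\alpha\|^2-\mathbb E\Big\|\sum\hat\theta_\alpha v_\alpha\Big\|^2.$$
The quantity $\mathbb E|\hat\theta_\alpha|$ is the total variation distance between the laws of the sample given $\theta_\alpha=1$ and given $\theta_\alpha=-1$. By convexity and Pinsker's inequality, it is at most $\varepsilon$. Hence $\mathbb E|\hat\theta_\alpha\hat\theta_{\alpha'}|\le\varepsilon$ for all $\alpha,\alpha'$, and the result follows by expanding the square. ∎

**Proof of Lemma 4.2.** (i) We have
$$h_j(e^u)=t^{-r-1}\prod_{l=1}^{r+1}(\partial+l)F_j(u),$$
and therefore
$$h_j^*(z)=\prod_{l=0}^r\frac{l-z}t\int e^{(z+1)u}F_j(u)du,\qquad\ell_j^*(z)=\frac{r-z}t\int e^{(z+1)u}F_j(u)du.\tag{18}$$
In particular $\int h_j=h_j^*(0)=0$.

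In the Leibniz expansion of $h_j(e^u)$ and of its derivatives, the main term is the one where all derivatives fall on the cosine. Every other term carries a factor $O(\lambda/t)$. For each $p\ge0$,
$$\sum_j\Big|t^{-p}\partial_u^p[h_j(e^u)]-G(u)\psi(\lambda u-j)\cos(tu+p\pi/2)\Big|\le C_p\frac\lambda tG(u)^{1/2}.\tag{19}$$
The case $p=0$ gives the bound on $\sum|h_j|$. It also gives
$$\sum_j\|h_j\|^2=\int G(u)^2e^u\,\frac{1+\cos2tu}2\sum_j\psi(\lambda u-j)^2du+O(\lambda/t).$$
The term with $\cos 2tu$ is $O(\lambda/t)$, by integration by parts. The function $\sum_j\psi(\cdot-j)^2$ is periodic with mean $\|\psi\|^2$, which yields the limit.

(ii) For $0<p\le1$,
$$|a_j(e^{-px})|=\sqrt2\,\frac{(1-p)^j}{(1+p)^{j+1}}\le\sqrt2e^{-pj}.$$
Hence $|a_j(\rho^{[A]})|\le\sqrt2\rho(j/A)$.

Let $\zeta(x)=x^{(s+1)/2}\rho(x)$. It decays like a power at both $0$ and $\infty$, so $\sum_A\zeta(j/A)\le C$ and $\sum_{j\ge1}\zeta(j/A)/j\le C$. By the Cauchy-Schwarz inequality,
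$$\Big|\sum_A\beta_A\rho^{[A]}\Big|_s^2\le2\sum_{j\ge1}\frac1j\Big(\sum_A\beta_AA^{(s+1)/2}\zeta(j/A)\Big)^2\le C\sum_A\beta_A^2A^{s+1}.$$

Similarly, $\sum_A(g^{[A]})^{1/4}\le C$, so that
$$\Big\|\sum_A\delta_A(g^{[A]})^{1/4}\Big\|^2\le C\sum_A\delta_A^2A.\tag{20}$$
This covers the term with $\sqrt g$, since $g\le1$.

In the variable $u=\log(x/A)$, with $t^2=mA$,
$$\frac{\mathcal L}m=\frac12\Big(\frac Ame^u-e^{-u}t^{-2}\partial_u^2\Big).\tag{21}$$
By (19), $|(\mathcal L/m)^qw_A|\le C_q(g^{[A]})^{1/4}$ for each $q\ge0$. These functions vanish faster than any power at $0$ and $\infty$, as do their derivatives. Integration by parts thus gives $a_j(\mathcal L^qw_A)=(j+\frac12)^qa_j(w_A)$.

Put $w=\sum\delta_Aw_A$. For an integer $q\ge s/2$,
$$m^{-s}|w|_s^2\le\|w\|^2+\|(\mathcal L/m)^qw\|^2,$$
and (20) concludes.

(iii) Choose a polynomial $p$ such that
$$p(x)\ge x^{s/2}\ \text{ on }\mathbb R^+,\qquad p(\tfrac12)^2+\tfrac12p(1)^2<2^{-s}+\tfrac12+\epsilon.$$
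To obtain one, approximate $x^{s/2}$ closely from above on $[0,3]$, and add $(x/2)^q$ with $q$ large. For $v=(g+h_\theta)^{[t]}$, we then have $|v|_s^2\le t^s\|p(\mathcal L/t)v\|^2$.

Use (21) with $A=m=t$, and expand $p(\mathcal L/t)$ in powers of $t^{-1}\partial_u$. Up to errors $O(e^{C|u|}/t)$, the coefficients are those obtained by letting $e^u$ and $\partial_u$ commute. Put $\Psi(u)=\sum_j\theta_j\psi(\lambda u-j)$, so that $|\Psi|\le1$ and $|\Psi'|\le C\lambda$. By (19),
$$[p(\mathcal L/t)v](te^u)=G(u)\big[p(e^u/2)+p(\cosh u)\Psi(u)\cos tu\big]+O\Big(\frac\lambda tG(u)^{1/4}\Big).$$

Square and integrate. The terms with $\cos tu$ and $\cos2tu$ are $O(\lambda/t)$, by integration by parts. Uniformly in $\theta$,
$$t^{-s-1}|v|_s^2\le\int G(u)^2e^u\big[p(e^u/2)^2+\tfrac12p(\cosh u)^2\big]du+O(\lambda/t).$$
As $\eta\to0$, the ratio of this integral to $\|g\|^2=\int G^2e^udu$ tends to $p(\frac12)^2+\frac12p(1)^2$. ∎

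**Proof of Lemma 4.3.** *Step 1: reduction.* We may observe $\kappa Z/A=(X/A)\bar U+\vartheta V$ instead of $Z$. Extend all functions by zero on the negative axis, and put
$$\tilde h(z)=\mathbb E\,\mathcal Mh_j(z-\vartheta V),\qquad\tilde\rho(z)=\mathbb E\rho(z-\vartheta V).$$
By (16), the divergence is at most $C(A\delta^2/\beta)I$, where $I=\int_0^\infty\tilde h^2/\tilde\rho$. Write $Q=K^{C_0}/P_k(t-b\lambda)$, with $C_0$ a large constant.

*Step 2: the beta factor.* Let $d(\xi)$ be the distance from $|\xi|$ to $[t-b\lambda,t+b\lambda]$, and let $v$ be $h_j$ or $\ell_j$. The Fourier transform of $\psi(\lambda\cdot-j)$ is bounded by $\lambda^{-1}\mathbf 1_{[-b\lambda,b\lambda]}$. That of $e^{(a+1)u}G(u)$ is bounded by a Gaussian. Convolving them and using (18), we get, for fixed $a$,
$$|v^*(a+i\xi)|\le C\lambda^{-1}e^{-cd(\xi)^2}.$$

We have $1+k\wedge|\xi|\le2K(1+d(\xi))$. By (4), $P_k(\xi)\ge e^{-\pi d(\xi)}P_k(t-b\lambda)$. For each of the finitely many $a$ used below, none of which is a negative integer, (5) therefore gives
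$$|(M_kv^*)(a+i\xi)|\le C\lambda^{-1}\sqrt Q\,e^{-cd(\xi)^2}.$$

Moreover $\int e^{-cd(\xi)^2}d\xi\le C\lambda$, and $(\mathcal Mv)^*=M_kv^*$ for $\mathrm{Re}\,z>-1$. Plancherel's formula yields
$$\int(\mathcal Mv)^2(1+y^{2r+s})dy\le CQ/\lambda.\tag{22}$$

We also have
$$|\mathcal Mv(y)|\le C\sqrt Q\,(1+y)^{-s-r-2}.\tag{23}$$
For $y\ge1$, this follows by inversion on the line $a=s+r+1$. For $y\le1$, move the line to $a=-3/2$. When $k\ge1$ this crosses the pole $z=-1$, whose contribution is $\frac k{k+1}v^*(-1)$. It is bounded by
$$Ce^{-c(t-b\lambda)^2}\le Ce^{-\pi(t-b\lambda)/2}\le C\sqrt Q.$$

By the Cauchy-Schwarz inequality, $I\le\int(\mathcal Mh_j)^2/\rho$. With (22), this gives the first entry of (10).

*Step 3: the additive noise.* Let $r\ge1$ and $\sigma>0$. Since $\mathcal M$ commutes with $y\partial$,
$$\mathcal Mh_j=H^{(r)},\qquad H(y)=t^{-r}y^r\mathcal M\ell_j(y).$$
Each $(y\partial)^p\mathcal M\ell_j=\mathcal M(y\partial)^p\ell_j$ is bounded, because $\bar U$ is constant or has a bounded density. Hence $H^{(p)}(0+)=0$ for $p<r$. The $r$ derivatives can thus be moved to $f_V$:
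$$\tilde h(z)=\vartheta^{-r}\int H(z-\vartheta w)\,\nu(dw).\tag{24}$$

Put $\omega(z)=z^{-r}+z^s$. By (6) and the monotonicity of $\rho$,
$$\tilde\rho(z)\ge\rho(z)\,\mathbb P(\vartheta V\le z)\ge\frac c{(1+\vartheta)^r\omega(z)} .$$
Also, $\omega(y+\vartheta w)\le C(1+\vartheta)^s(1+w)^s\omega(y)$. Apply the Cauchy-Schwarz inequality in (24), then Assumption (A) and (22):
$$I\le C\frac{(1+\vartheta)^{r+s}}{\vartheta^{2r}}\int H^2\omega\le C\frac{(1+\vartheta)^{r+s}}{(\vartheta t)^{2r}}\,\frac Q\lambda .$$
This is the second entry.

Finally, (23) gives $|\mathcal Mh_j|\le C\sqrt Q\rho$, and so $|\tilde h|\le C\sqrt Q\tilde\rho$. By (24), and (23) applied to $\ell_j$,
$$I\le C\sqrt Q\int|\tilde h|\le C\sqrt Q\,\vartheta^{-r}\int|H|\le CQ(\vartheta t)^{-r}.$$
This is the third entry. ∎
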